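\documentclass[prl,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sumT}{\sideset{}{'}\sum_T}
\newcommand{\nmin}{n_{\min}}

\begin{document}

\title{Contiguity of sparse block models in partially detectable phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic block model with bounded average degree, any fixed number of groups, and strictly positive affinities. Suppose that two groups cannot be told apart, even at a slightly larger density and with a vanishing fraction of the labels revealed. We prove that the affinity matrix then cannot be learned: it lies on a segment of matrices whose random networks are mutually contiguous. Nothing is assumed about the other groups, which may be detectable. We also prove that a model is contiguous to the smaller model obtained by merging groups, provided that the merger is equitable and the merged groups remain undetectable, in the same sense, on the segment joining the two models. Conversely, if all groups can be told apart at a slightly smaller density, the model can be distinguished from every other model with at most as many groups.
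\end{abstract}

\maketitle

The modules of a network often come at several levels, and a sparse network may reveal the coarse ones while hiding the fine ones. For the stochastic block model, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that a single phase transition governs two tasks: detecting the groups and learning the parameters. In their undetectable phase the network looks like an Erd\H{o}s--R\'enyi graph. With three or more groups there are also \emph{partially detectable} phases, where some groups can be told apart and others cannot. Which parameters can be learned there?

For the fully undetectable phase the prediction is now a theorem. Contiguity to the Erd\H{o}s--R\'enyi graph was proved for two symmetric groups in~\cite{MNS}, under a second moment condition in~\cite{BMNN}, for disassortative models in~\cite{CEJKK}, and in general below the weak recovery threshold by Mossel, Sly and Sohn~\cite{MSS}. In these works the likelihood ratio is a single partition function, whose second moment can be studied. Between two ordered models it is a ratio of two partition functions. Revealing the coarse labels restores the second moment method, but it moves the threshold, as an example below shows. Bollob\'as and Riordan~\cite{BR} asked when different kernels produce similar sparse graphs. Recent sharp thresholds for testing one planted model against another concern low-degree tests~\cite{SGSW}.

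In this Letter we prove contiguity inside partially detectable phases, up to the point where the hidden groups become detectable. The argument uses no moments of the likelihood ratio and no formula for the free energy. It does not require the detectable part of the posterior to be computable or stable.

There are two steps. We first show that posterior correlations between hidden groups, which are $o(1)$ by assumption, in fact have mean square $O(1/N)$. A differential inequality then turns this into a bound on relative entropy that does not grow with $N$. We borrow the pinning method from~\cite{Montanari,CKPZ}, and the idea of propagating weak boundary information on a tree from~\cite{JM}. The differential inequality and the finite-size criterion are in the spirit of sharpness proofs in percolation~\cite{AB,DT}.

\paragraph*{Stochastic block models.}
Each of $N$ nodes has an independent label $t_i\in\{1,\dots,q\}$, equal to $a$ with probability $n_a>0$. Given the labels, each pair $ij$ is an edge independently with probability $c_{t_it_j}/N$. The affinity matrix $c$ is symmetric, and \emph{all its entries are positive}. We fix $n=(n_a)$ and write $P_c$ for the law of the network $G$. Two models are mutually contiguous if the same sequences of events have vanishing probability under both. They are asymptotically singular if their total variation distance tends to one. Bounded relative entropy $D$ in both directions implies mutual contiguity.

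To fix the names of the groups, reveal each label independently with probability $h$. Let $\nu_i$ be the posterior marginal of $t_i$ given $G$ and the revealed labels, and put
\begin{equation}\label{sep}
S_{ab}=\E\left|\frac{\nu_1(a)}{n_a}-\frac{\nu_1(b)}{n_b}\right| .
\end{equation}
This is twice the total variation distance between the laws of the data given $t_1=a$ and given $t_1=b$. Groups $a,b$ are \emph{confounded} if $\lim_{h\to0}\limsup_N S_{ab}=0$, and \emph{separated} if $\lim_{h\to0}\liminf_N S_{ab}>0$. They are \emph{strictly confounded} for $c$ if they are confounded for $\gamma c$ with some $\gamma>1$. Deleting edges at random shows that $S_{ab}$ increases with $\gamma$. So along a ray $\gamma c$, strictness excludes at most the critical point.

\paragraph*{Limits to learning.}
One hidden pair of groups is enough to prevent learning. Let $e_a$ denote the coordinate vectors.

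\begin{theorem}\label{pair}
Suppose that $a\ne b$ are strictly confounded for $c$, and put $z=e_a/n_a-e_b/n_b$. There are $s_0>0$, $K$ and $N_0$ such that
\[
D\big(P_{c+szz^\top}\,\big\|\,P_{c+s'zz^\top}\big)\le K(s-s')^2
\qquad\text{for } |s|,|s'|\le s_0,\ N\ge N_0 .
\]
These models are therefore mutually contiguous. No estimator of the affinity matrix is consistent on a neighborhood of $c$, even up to relabeling and even if $q$ and $n$ are known.
\end{theorem}

A partition $\cP$ of the groups into \emph{classes} is \emph{equitable} for $c$ if, for every class $B$, the sum $\sum_{b\in B}c_{ab}n_b$ depends only on the class of $a$. Let $\bar c$ be the matrix obtained by averaging $c$ over each pair of classes, with weights $n_an_b$. Then $P_{\bar c}$ is a block model with one group per class, which we call the \emph{quotient}.

\begin{theorem}\label{local}
Suppose that $\cP$ is equitable for $c$ and that any two groups in the same class are strictly confounded for $c$. There are a neighborhood $U$ of $c$ and constants $K,N_0$ such that
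\[
D(P_{c'}\,\|\,P_{c''})\le K\|c'-c''\|^2\qquad (N\ge N_0)
\]
whenever $c',c''\in U$, the partition $\cP$ is equitable for both, and $\bar c'=\bar c''$.
\end{theorem}

Mutual contiguity is an equivalence relation, and Theorem~\ref{local} makes its classes locally constant. This gives a global statement.

\begin{corollary}\label{global}
In a connected set of matrices that have the same quotient and satisfy the hypothesis of Theorem~\ref{local} for the same $\cP$, all models are mutually contiguous. In particular, if the hypothesis holds on the segment from $c$ to $\bar c$, then $P_c$ and its quotient are mutually contiguous, and the number of groups cannot be learned unless all classes are singletons.
\end{corollary}

With a single class, the hypothesis at $c$ implies it on the whole segment, because points of the segment are obtained by resampling random pairs. This is the Erd\H{o}s--R\'enyi case. The following converse shows that the threshold in Theorem~\ref{pair} is the right one.

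\begin{proposition}\label{converse}
(i) If any two groups are separated for $\gamma c$ with some $\gamma<1$, then $P_c$ is asymptotically singular to every block model with at most $q$ groups that is not a relabeling of it.
(ii) If $P_c$ is contiguous to an Erd\H{o}s--R\'enyi graph, then all groups are confounded for $\gamma c$ whenever $\gamma<1$.
\end{proposition}

\paragraph*{From correlations to relative entropy.}
Brackets $\langle\cdot\rangle$ denote posterior averages. The idea of the next lemma is that a change of the affinities can be paid for by a small increase in density.

\begin{lemma}\label{HJ}
Let $c_s=c_0+s\Delta$, $0\le s\le1$, have entries in a fixed compact subset of $(0,\infty)$, and let $0<\epsilon\le1$. Suppose that, given $G$ alone, $\E\langle\Delta_{t_1t_2}\rangle^2\le K_0\|\Delta\|^2/N$ in each model $(1+\epsilon)c_s$. Then $D(P_{c_1}\|P_{c_0})\le K\|\Delta\|^2$ for large $N$, where $K$ depends only on $K_0$, $\epsilon$ and the compact set.
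\end{lemma}

\begin{proof}
For $1\le\gamma\le1+\epsilon$ put $P=P_{\gamma c_s}$, $Q=P_{\gamma c_0}$ and $H(s,\gamma)=D(P\|Q)$. By deletion of edges and Jensen's inequality, the hypothesis holds under $P$. For a non-edge $ij$ let $r=P(G+ij)/P(G)$ and $r_0=Q(G+ij)/Q(G)$. Both lie between $1/(CN)$ and $C/N$.

Writing $|G|$ for the number of edges, we have $\gamma\partial_\gamma P(G)=|G|P(G)-\sum_{ij\notin G}P(G+ij)$, and likewise for $Q$. Hence
\[
\gamma\,\partial_\gamma H=\E\sum_{ij\notin G}\Big(r\log\frac r{r_0}-r+r_0\Big)
\ge\frac1{C'N}\,\E\sum_{ij\notin G}\log^2\frac r{r_0}.
\]
Differentiating in $s$, one pair at a time, gives
\[
\partial_sH=\E\sum_{ij\notin G}g_{ij}\log\frac r{r_0},\qquad
g_{ij}=\Big\langle\frac{\gamma\Delta_{t_it_j}}{N-\gamma(c_s)_{t_it_j}}\Big\rangle .
\]
Since $g_{ij}=\gamma\langle\Delta_{t_it_j}\rangle/N+O(\|\Delta\|/N^2)$, we have $\E\sum g_{ij}^2=O(\|\Delta\|^2/N)$. The Cauchy--Schwarz inequality yields
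\[
\partial_sH\le C''\|\Delta\|\sqrt{\partial_\gamma H}\le\epsilon\,\partial_\gamma H+\frac{C''^2\|\Delta\|^2}{4\epsilon}.
\]
Integrate along the line $\gamma=1+\epsilon(1-s)$, starting from $H(0,1+\epsilon)=0$.
\end{proof}

\paragraph*{Cavity equations.}
We now let the number of nodes be Poisson with mean $N$, keeping the edge probabilities $c_{ab}/N$. Either version of the model can be obtained from the other, taken with affinity $\gamma c$ for any $\gamma>1$ and a larger size, by deleting nodes and edges at random. This fails only with exponentially small probability. So strict confounding carries over to the Poisson version, and upper bounds on correlations carry back. We discard the event, of probability $o(1/N)$, that the number of nodes differs from $N$ by more than $N^{2/3}$.

A \emph{channel} is a law $\mu$ on probability vectors $\nu$ with mean $n$. On input $a$ it emits $\nu$ with law $\nu(a)\mu(d\nu)/n_a$. Write $\mu\preceq\mu'$ if $\mu(\varphi)\le\mu'(\varphi)$ for every continuous convex $\varphi$. By Strassen's theorem~\cite{Strassen}, this holds exactly when the two laws have a martingale coupling.

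Let $\mu_{N,h}$ be the law of the marginal $\nu_o$ at a uniformly random node $o$, for affinity $c$ and revealing probability $h$. It increases with $h$. Pass to a subsequence along which it converges for all rational $h$. For $h\ge0$, define $\mu_h$ as the limit of these limits as rational $h'\downarrow h$. The family $\mu_h$ is right continuous and has at most countably many jumps. At a continuity point $h>0$ we have $\mu_{N,h}\to\mu_h$.

The first fact we need is that even rare networks are no more informative than $\mu_h$.

\begin{lemma}\label{rare}
Let $c_N\to c$ and $h_N\to h\ge0$. Let the data $\cO$ be computed, possibly with independent randomness, from a network with affinity $c_N$ and labels revealed with probability $h_N$. Let $\rho$ be the empirical distribution of the marginals given $\cO$. Then $\rho$ lies outside any given neighborhood of $\{\mu:\mu\preceq\mu_h\}$ with probability $o(1/N)$.
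\end{lemma}

\begin{proof}
By compactness it suffices to bound the probability that $\rho(\varphi)>\mu_h(\varphi)+4\eta$, where $\eta>0$ and $\varphi(\nu)=\max_y f_y\cdot\nu$ is a maximum of finitely many linear functions. Assign to node $i$ the index $y_i$ attaining the maximum at $\nu_i$. Call the average of $f_{y_i}(t_i)$ the \emph{score} of the assignment. The score is bounded and its posterior mean is $\rho(\varphi)$.

Suppose the claim fails along a subsequence. For a suitable fixed number of nodes and a suitable value of the auxiliary randomness, consider the triples (network, labels, revealed set) with score above $\mu_h(\varphi)+3\eta$. They form a set $\mathcal A$ of probability $\Omega(1/N)$.

The Hamming distance to $\mathcal A$ is concentrated. Given the labels, it is a $1$-Lipschitz function of independent bits of total variance $O(N)$. Its conditional mean changes by $O(1)$ when one label changes. The martingale Bernstein inequality bounds the probability of a deviation $N^{2/3}$ by $e^{-\Omega(N^{1/3})}$. So a typical triple is within distance $2N^{2/3}$ of $\mathcal A$.

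Now take a network with affinity $c$ and revealing probability $h'>h$, and couple it to such a typical triple. The observable part of the nearby point of $\mathcal A$ is reached by four operations: thinning the revealed set at random, deleting $o(N)$ edges, adding some edges of an independent random graph with $o(N)$ edges, and making at most $N^{3/4}$ further changes. Trying all possibilities gives a list of $e^{o(N)}$ assignments. With high probability one of them has score above $\mu_h(\varphi)+2\eta$.

Reveal a further small fraction of the labels, and choose the listed assignment that does best on them. By Bernstein's inequality and a union bound, its score exceeds $\mu_h(\varphi)+\eta$ with high probability. Hence $\mu_{h''}(\varphi)\ge\mu_h(\varphi)+\eta$ for every $h''>h$, contradicting right continuity.
\end{proof}

Fix a depth $L\ge1$. Let $T$ range over finite trees with root $o$ and depth at most $L$. Write $\partial T$ for the nodes at depth $L$, $m$ for their number, and $I$ for the other nodes. For vectors $\nu=(\nu_w)_{w\in\partial T}$ define the multilinear function
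\begin{equation}\label{Psi}
\Psi_T(\nu)=\sum_{t}e_{t_o}\prod_{v\in I}n_{t_v}e^{-(cn)_{t_v}}\prod_{vv'\in T}c_{t_vt_{v'}}\prod_{w\in\partial T}\nu_w(t_w),
\end{equation}
and let $Z_T(\nu)$ be the sum of its entries. A primed sum over $T$ carries the weights $1/|\mathrm{Aut}\,T|$. The letter $A$ denotes constants that do not depend on $N$ or $T$. For probability vectors, $A^{-|T|}\le Z_T\le A^{|T|}$. Since the depth is bounded, $\sum'_TA^{|T|}<\infty$ for every $A$.

In the \emph{tree model}, the root label has law $n$, and a node labeled $a$ has a Poisson number of children labeled $b$, with mean $c_{ab}n_b$. Each node at depth $L$ emits through a channel $\mu$. The unlabeled tree and the outputs have law $Z_T(\nu)\prod_w\mu(d\nu_w)/|\mathrm{Aut}\,T|$, and the root posterior is $\Psi_T/Z_T$. We call the law of this posterior $\cB_L(\mu)$. It is the result of $L$ steps of Belief Propagation (BP).

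On the network, the edges meeting the nodes within distance $L-1$ of $o$ form a tree, except with probability $O(1/N)$. Remove those nodes. By the Mecke formula for Poisson processes, what remains is another copy of the model. Let $w_1,\dots,w_m$ be independent uniform nodes of this copy, and let $\nu_{\mathbf w}$ be the joint posterior of their labels. Bayes' rule gives, for bounded $F$,
\begin{equation}\label{cavity}
\E F(\nu_o)=\sumT\E\big[\hat Z_T\,F(\hat\Psi_T/\hat Z_T)\big]+O(1/N).
\end{equation}
Here $\hat Z_T\ge A^{-|T|}$ is the sum of the entries of a vector $\hat\Psi_T$ that satisfies
\begin{equation}\label{error}
\big|\hat\Psi_T-\Psi_T(\nu_{w_1},\dots,\nu_{w_m})\big|\le A^{|T|}\varepsilon_T,\qquad
\varepsilon_T=\Big\|\nu_{\mathbf w}-\bigotimes_i\nu_{w_i}\Big\|_1+\langle|\hat n-n|\rangle+\frac1N ,
\end{equation}
where $\hat n=N^{-1}\sum_je_{t_j}$.

Indeed, $\hat\Psi_T$ is~\eqref{Psi} with three changes. The product of the messages is replaced by $\nu_{\mathbf w}$. The exponentials are replaced by the exact non-edge factor, which is $\exp[-\sum_{v\in I}(c\hat n)_{t_v}+O(|T|^2/N)]$ and stays inside the posterior average. Finally there is a scalar factor comparing the number of nodes with $N$. Coincidences among the $w_i$ are part of the $O(1/N)$ term. Note that $\E\langle|\hat n-n|\rangle^2=O(1/N)$.

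If nodes reveal their label or class independently, the sum in~\eqref{cavity} also runs over what is revealed on $I$. It then carries the probability of the revealed set as a weight, and~\eqref{Psi} is restricted to compatible labelings.

\begin{lemma}\label{fixed}
At every continuity point $h>0$, we have $\cB_L(\mu_h)\preceq\mu_h$, and the empirical law of $(t_i,\nu_i)$ converges in probability to $\nu(a)\mu_h(d\nu)$.

Let $\cP_0$ be the partition in which $a\sim b$ when $\nu(a)/n_a=\nu(b)/n_b$ almost surely under $\mu_0$. Then $\cP_0$ is equitable for $c$. Moreover, $a\sim b$ if and only if $(c\nu)_a=(c\nu)_b$ almost surely under $\mu_0$.
\end{lemma}

\begin{proof}
At a continuity point, $\E\rho\to\mu_h$, so Lemma~\ref{rare} gives $\rho\to\mu_h$ in probability. Revealing finitely many further random labels changes $\E|\nu_o|^2$ by $o(1)$, again by continuity. By the martingale property it changes $\nu_o$ by $o(1)$ in mean square. Thus $\varepsilon_T\to0$ in mean square. The case $m=2$ gives the convergence of the joint empirical law.

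By~\eqref{cavity}, $\mu_h$ is the law of the root posterior in the tree model with channel $\mu_h$ and with labels in $I$ revealed with probability $h$. Forgetting those labels gives $\cB_L(\mu_h)\preceq\mu_h$. Letting $h\to0$ gives $\mu_0=\cB_1(\mu_0)$.

At depth one, a root labeled $a$ observes a Poisson process of intensity $(c\nu)_a\mu_0(d\nu)$. This proves the last assertion. Distinct Poisson laws are linearly independent, since their generating functions are distinct exponentials. So the likelihood vectors $(\nu(a)/n_a)_a$ under $\mu_0$ span all vectors that are constant on classes. For $a\sim b$, the identity $(c\nu)_a=(c\nu)_b$ therefore extends to the restriction of $n$ to any class. This is equitability.
\end{proof}

\paragraph*{Stability on the tree.}
Fix an equitable partition $\cP$. Split a vector as $\nu=\bar\nu+\delta$, where $\bar\nu(a)=n_a\nu(B)/n(B)$ for $a$ in the class $B$. We call $\bar\nu$ the \emph{coarse} part and $\delta=\Pi\nu$ the \emph{fine} part. Fine vectors sum to zero on each class. A channel is \emph{blind} if $\delta=0$ almost surely. For any channel, put
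\[
M(\mu)=\int\delta\delta^\top d\mu .
\]
Inequalities between matrices refer to the positive semidefinite order. Let $\nmin=\min_an_a$ and $\kappa=\max c_{ab}/\min c_{ab}$. Changing one probability vector in $Z_T$ changes it by a factor of at most $\kappa$.

By equitability and symmetry, $c\bar\nu$ is constant on classes, while $(n_a(c\delta)_a)_a$ is fine. Induction on the tree gives the following rule:
\begin{equation}\label{rule}
\begin{gathered}
\Psi_T\text{ is coarse if all its arguments are coarse,}\\
\text{and fine if one argument is fine and the others are coarse.}
\end{gathered}
\end{equation}

In the tree model with a blind channel $\mu$, define for $w\in\partial T$
\[
\Gamma_w=\Pi\;\E\big[e_{t_o}e_{t_w}^\top/n_{t_w}\,\big|\,T,\ (\nu_{w'})_{w'\ne w}\big],
\qquad
V_{c,\mu}(M)=\E\sum_{w\in\partial T}\Gamma_wM\Gamma_w^\top .
\]
By~\eqref{rule}, $\Gamma_wx$ is $\Psi_T$ with $\Pi x$ at $w$, divided by $Z_T$ with $n$ at $w$. In particular $\Gamma_w=\Gamma_w\Pi$. The linear map $V_{c,\mu}$ preserves positivity and is continuous in $(c,\mu)$. For $M\ge0$ it increases with $\mu$, by Jensen's inequality.

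The next lemma says that undetectability bounds this map, with a constant that does not depend on the depth.

\begin{lemma}\label{super}
If $\mu_0$ is blind, then for every $L$ there is a matrix $M_*\ge0$, whose range is the whole fine space, such that $V_{c,\mu_0}(M_*)\le(2/\nmin)M_*$.
\end{lemma}

\begin{proof}
We take $M_*=M(\mu_h)$ for a small continuity point $h>0$. Its range is the fine space, because the label of $o$ is itself revealed with probability $h$.

Choose a martingale coupling $(\nu^0,\nu)$ of $\mu_0$ and $\mu_h$, and put $\zeta=\nu-\nu^0$. Then $\E|\zeta|^2\to0$ as $h\to0$, and $\E[\delta\,|\,\nu^0]=\Pi\nu^0=0$. Let each node of $\partial T$ emit such a pair, with density $\nu(t_w)/n_{t_w}$ relative to the coupling. Compute $\Gamma_w$ from the outputs $\nu^0$ alone. For a vector $x$, set
\[
F=\sum_wx^\top\Gamma_w\delta_w,\qquad v=x^\top V_{c,\mu_0}(M_*)x .
\]
Since $\E[\delta_w\,|\,t_w]=\int\delta\,\nu(t_w)\,d\mu_h/n_{t_w}$ and $\Gamma_w=\Gamma_w\Pi$, we have $\E[(x^\top\Pi e_{t_o})F]=v$.

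The diagonal terms of $\E F^2$ add up to at most $v/\nmin$. For a term with $w\neq w'$, condition on the tree, its labels and all other outputs. Integrate the two remaining outputs against independent copies of the coupling, with density $\nu_w(t_w)\nu_{w'}(t_{w'})/(n_{t_w}n_{t_{w'}})$. Since $\E[\delta\,|\,\nu^0]=0$, we may replace $\nu_w$ and $\nu_{w'}$ in this density by $\zeta_w$ and $\zeta_{w'}$. Next use
\[
2\,|x^\top\Gamma_w\delta_w|\,|x^\top\Gamma_{w'}\delta_{w'}|\,|\zeta_w|\,|\zeta_{w'}|
\le(x^\top\Gamma_w\delta_w)^2|\zeta_{w'}|^2+(x^\top\Gamma_{w'}\delta_{w'})^2|\zeta_w|^2 .
\]
Returning to the true law of $\nu^0_{w'}$ costs a factor $\kappa$. The off-diagonal terms thus add up to at most
\begin{equation}\label{cross}
\frac{\kappa}{\nmin^2}\,\E\sum_wr_w\,x^\top\Gamma_wM_*\Gamma_w^\top x,
\qquad r_w=\sum_{w'\ne w}\E\big[|\zeta|^2\,\big|\,\nu^0=\nu^0_{w'}\big].
\end{equation}

Compare the two quadratic forms $\E\sum_w(\mathrm{tr}\,Y\Gamma_w)^2$ and $\E\sum_wr_w(\mathrm{tr}\,Y\Gamma_w)^2$ on $q\times q$ matrices $Y$. The first does not depend on $h$. The second vanishes on the kernel of the first and tends to zero with $h$. In finite dimension it is therefore at most $o(1)$ times the first. Writing $M_*$ as a sum of rank-one matrices, we see that~\eqref{cross} is $o(1)v$, uniformly in $x$.

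So $\E F^2\le2v/\nmin$ for small $h$. By the Cauchy--Schwarz inequality and Lemma~\ref{fixed},
\[
v^2\le\E F^2\cdot x^\top M(\cB_L(\mu_h))x\le(2v/\nmin)\,x^\top M_*x . \qedhere
\]
\end{proof}

For any channel $\rho$, let $\bar\rho$ be the law of $\bar\nu$. Let $\Psi_{T,w}$ be $\Psi_T$ evaluated with $\delta_w$ at $w$ and $\bar\nu_{w'}$ elsewhere. The leading term of $M(\cB_L(\rho))$ is
\[
R_c(\rho)=\sumT\int\frac{\big(\sum_w\Psi_{T,w}\big)\big(\sum_w\Psi_{T,w}\big)^\top}{Z_T(\bar\nu)}\prod_w\rho(d\nu_w).
\]
Terms with two different boundary nodes need not vanish, because the fine part of a message may be correlated with its coarse part. These terms are specific to an ordered background. We remove them by raising the density, which also gains a factor exponential in $L$.

\begin{lemma}\label{thin}
For $\gamma>1$ and every channel $\rho$,
\[
R_c(\rho)\le\frac{\kappa\,\gamma^{1-L}}{\gamma-1}\,V_{\gamma c,\bar\rho}\big(M(\rho)\big).
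\]
\end{lemma}

\begin{proof}
Consider the tree model in which $w$ emits $\nu_w$ with law $\bar\nu(t_w)\rho(d\nu)/n_{t_w}$. Put $s_w=\delta_w(t_w)/\bar\nu_w(t_w)$ and
\[
X_w=\E[e_{t_o}s_w\,|\,\text{tree, outputs}]=\Psi_{T,w}/Z_T(\bar\nu).
\]
Then $R_c(\rho)=\E XX^\top$ with $X=\sum_wX_w$. Also, $s_w$ has mean zero given all labels, because $\int\delta\,d\rho=\Pi n=0$.

Generate this model by taking the one with affinity $\gamma c$ and keeping each edge with probability $p=1/\gamma$. Let $X'_w$ be the same vectors in the larger tree. Put $\theta_w=0$ if one of the first $L-1$ edges on the path from $o$ to $w$ is deleted. Otherwise put $\theta_w=1$ if the last edge is kept, and $\theta_w=-p/(1-p)$ if it is deleted. Then
\[
\E\theta_w\theta_{w'}=0\quad(w\ne w'),\qquad\E\theta_w^2=p^L/(1-p).
\]
Given the thinned tree and its outputs, the conditional mean of $\sum_w\theta_wX'_w$ is $X$. Indeed, a retained node has $\theta_w=1$. The output of any other node is unobserved, so its $s_w$ averages to zero. Jensen's inequality gives
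\[
R_c(\rho)\le\frac{p^L}{1-p}\,\E\sum_wX'_wX_w'^\top .
\]
Replacing $\bar\nu_w$ by $n$ in $Z_T$ bounds the last expectation by $\kappa V_{\gamma c,\bar\rho}(M(\rho))$.
\end{proof}

\paragraph*{Correlations on finite networks.}
Give each node an independent Poisson number of \emph{class pins}, with mean $k/N$, and of \emph{label pins}, with mean $l/N$. A class pin reveals the class of the node, and a label pin reveals its label. For the posterior given the network and the pins, put
\[
\alpha(k,l)=\E|\delta_o|^2,\qquad\beta(k,l)=\E|\bar\nu_o|^2 .
\]
Both are bounded and nondecreasing in $k$ and $l$. The following is our main estimate.

\begin{proposition}\label{key}
Let $\gamma>1$. Let $N\to\infty$ along a sequence for which the channels $\mu_h$ of the affinity $\gamma c$ exist. Let $c_N\to c$, and suppose that $\cP$ is equitable for each $c_N$ and that $\mu_0$ is blind for $\cP$. Then $\alpha(0,1)=O(1/N)$ in the model $c_N$.
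\end{proposition}

\begin{proof}
Otherwise $N\alpha(0,1)\to\infty$ along a subsequence. Choose $\eta=\eta_N\to0$ with $\eta\ge1/\log N$ and $\eta^2N\alpha(0,1)\to\infty$.

\emph{Choice of pins.} We need the posterior to factorize with an error small compared to $\alpha$ itself. Averaging over integers $0\le k\le\eta N$ and telescoping, we find $k$ such that
\[
\sum_{l,m\ge1}(1+\eta)^{-l}2^{-m}\big[\beta(k+4m,l)-\beta(k,l)\big]\le\frac{C}{\eta^2N}.
\]
Choose the integer $l\ge1$ that maximizes $(1+\eta)^{-l}\alpha(k,l)$, and write $\alpha=\alpha(k,l)$. Then $\alpha\ge(1+\eta)^{l-1}\alpha(0,1)$. Consequently $l=O(\log^2N)$ and $l/N=o(\alpha)$. For all $m$,
\begin{equation}\label{incr}
\alpha(k,l+4m)-\alpha\le o(1)A^m\alpha,\qquad
\beta(k+4m,l)-\beta(k,l)\le o(1)A^m\alpha ,
\end{equation}
where $o(1)$ is uniform in $m$.

Raising $k$ or $l$ by $4m$ adds at least $m$ uniformly random pins with probability at least $1/2$. By the martingale property, revealing $m$ further labels therefore changes $\delta_o$ by $o(1)A^m\alpha$ in mean square. Revealing $m$ further classes changes $\bar\nu_o$ by the same amount.

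Now split each tensor factor of $\nu_{\mathbf w}$ into its fine and coarse parts. In each of the $2^m$ terms, decouple the fine factors one at a time, using the first bound in~\eqref{incr}. What remains depends only on classes, and the second bound decouples it. Since $1/N=o(\alpha)$, we obtain
\begin{equation}\label{pure}
\E\varepsilon_T^2\le o(1)A^m\alpha .
\end{equation}

\emph{Linearization.} Let $\rho$ be the empirical distribution of the marginals. Its mean is within $O(\langle|\hat n-n|\rangle)$ of $n$. Mix every marginal with a common probability vector, with a weight of that order, so that the mean is exactly $n$. The change is absorbed in~\eqref{error}. Now $\rho$ is a channel, and $M:=\E\delta_o\delta_o^\top=\E M(\rho)+o(\alpha)$.

The pins have vanishing density, and the network is a thinning of one with affinity $\gamma c_N$. So Lemma~\ref{rare} applies with $h=0$. Every channel $\mu\preceq\mu_0$ is blind, and events of probability $o(1/N)$ contribute $o(\alpha)$. By continuity and monotonicity of $V$, it follows that
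\begin{equation}\label{dom}
\E\big[(\mathrm{tr}\,M(\rho))^2\big]=o(\alpha),\qquad
\E\,V_{\gamma c_N,\bar\rho}(M(\rho))\le V_{\gamma c,\mu_0}(M)+o(\alpha)\,\mathrm{Id}.
\end{equation}

Apply~\eqref{cavity} to $F(\nu)=\delta\delta^\top$. First take the terms with no pins on $I$, whose weight is $1-o(1)|T|$. Put $\varepsilon'_T=\varepsilon_T+\sum_{i\ne j}|\delta_{w_i}||\delta_{w_j}|$. Multilinearity and~\eqref{rule} give
\[
\Pi\hat\Psi_T=\sum_w\Psi_{T,w}+O(A^{|T|}\varepsilon'_T),\qquad
\hat Z_T=Z_T(\bar\nu)+O(A^{|T|}\varepsilon'_T).
\]
By~\eqref{pure} and~\eqref{dom}, $\E\varepsilon_T'^2\le o(1)A^m\alpha$. Also $\E|\Psi_{T,w}|^2\le A^{|T|}\alpha$. By the Cauchy--Schwarz inequality, these terms sum to $\E R_{c_N}(\rho)+o(\alpha)$.

A label pin falls on $I$ with probability $O(l/N)=o(\alpha)$. Class pins on $I$ preserve~\eqref{rule}, so the same expansion shows that they contribute $O(\eta\alpha)$. Thus $M=\E R_{c_N}(\rho)+o(\alpha)$. Lemma~\ref{thin} and~\eqref{dom} now give, for each fixed $L$,
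\[
M\le\frac{\kappa\,\gamma^{1-L}}{\gamma-1}\,V_{\gamma c,\mu_0}(M)+o(\alpha)\,\mathrm{Id}.
\]

\emph{Contradiction.} Let $M_\infty$ be a limit point of $M/\alpha$. It has trace one, and its range lies in the fine space. Choose $L$ with $2\kappa\gamma^{1-L}<\nmin(\gamma-1)$. Take $M_*$ from Lemma~\ref{super}, applied to $\gamma c$. Let $\lambda>0$ be the least number with $M_\infty\le\lambda M_*$. Then
\[
M_\infty\le\frac{\kappa\gamma^{1-L}}{\gamma-1}\,\lambda V_{\gamma c,\mu_0}(M_*)
\le\frac{2\kappa\gamma^{1-L}}{\nmin(\gamma-1)}\,\lambda M_* ,
\]
which contradicts the choice of $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{pair} and~\ref{local}]
Call a symmetric matrix $\Delta$ \emph{hidden} for $\cP$ if $\sum_{b\in B}\Delta_{ab}n_b=0$ for every group $a$ and class $B$. In that case
\[
\langle\Delta_{t_1t_2}\rangle=\big\langle(\Delta e_{t_2})\cdot\Pi\,\E[e_{t_1}\,|\,G,t_2]\big\rangle .
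\]
For $l=1$ there is at least one label pin with probability bounded below. So in the Poisson model, for two random nodes,
\begin{equation}\label{hidden}
\E\langle\Delta_{t_1t_2}\rangle^2\le C\|\Delta\|^2\big(\alpha(0,1)+1/N\big).
\end{equation}
Choose $1<1+\epsilon<\gamma_1<\gamma_2$ such that the relevant groups are confounded for $\gamma_2c$ in the Poisson model.

For Theorem~\ref{local}, the difference $c'-c''$ is hidden. We claim that $N\alpha(0,1)$ is bounded in the Poisson models $\gamma_1c'$, uniformly over large $N$ and over $c'$ near $c$ for which $\cP$ is equitable. If not, there are $N\to\infty$ and $c'_N\to c$ along which it diverges. Pass to a subsequence on which the channels of $\gamma_2c$ exist. By confounding, $\mu_0$ is blind for $\cP$. This contradicts Proposition~\ref{key}, applied to $\gamma_1c$ with $\gamma=\gamma_2/\gamma_1$.

Deleting nodes and edges carries~\eqref{hidden} to the models $(1+\epsilon)c'$ with exactly $N$ nodes. Lemma~\ref{HJ} finishes the proof, with $U$ a small ball.

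For Theorem~\ref{pair}, take $\Delta=zz^\top$. Suppose that $N\,\E\langle\Delta_{t_1t_2}\rangle^2$ diverges in the Poisson models $\gamma_1(c+s_Nzz^\top)$, along some $N\to\infty$ and $s_N\to0$. Pass to a subsequence as before, and take the partition $\cP_0$ of Lemma~\ref{fixed} for $\gamma_2c$. It is equitable for $c$, the channel $\mu_0$ is blind for it, and $a,b$ lie in the same class. Hence $zz^\top$ is hidden, and $\cP_0$ is equitable for $c+s_Nzz^\top$. Proposition~\ref{key} and~\eqref{hidden} give a contradiction, and Lemma~\ref{HJ} applies again.

Finally, an estimator that converges to $c$ under $P_c$ also converges to $c$ under each contiguous model. Only finitely many of these are relabelings of $c$.
\end{proof}

\paragraph*{Phase diagrams.}
We now prove the converse, by testing a guess of the groups on nodes that were held out.

\begin{proof}[Proof of Proposition~\ref{converse}]
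Suppose that $P_c$ and a block model $P'$, with parameters $(n',c')$, have total variation distance bounded away from one along some sequence. Fix $\gamma<1$. Split the nodes into a set $W_1$ of Poisson size with mean $\gamma N$, and the rest $W_2$. Under $P_c$, the network on $W_1$ is a Poisson model with affinity $\gamma c$. Pass to a subsequence, and let $\mu_0$ and $\cP_0$ be its channel and partition. We show that the quotient of $c$ by $\cP_0$ arises from $(n',c')$ by merging groups and averaging.

By Lemma~\ref{fixed}, we can cut the simplex into finitely many $\mu_0$-continuity sets $Y_j$ so that the vectors $\Lambda_a=\big(\gamma\int_{Y_j}(c\nu)_a\,d\mu_0\big)_j$ differ between classes. Reveal labels in $W_1$ with a probability that tends to zero slowly, and color each node by the set containing its marginal. Trying all values of the revealed labels gives a list of $e^{o(N)}$ colorings. This list is computed from the network on $W_1$ and contains the one just described.

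Given a coloring, record for each node of $W_2$ its number of neighbors of each color. Form the empirical measures of these records over the nodes of $W_2$ and over its directed edges. For the coloring just described, Lemma~\ref{fixed} shows that, after normalization, they converge to
\begin{equation}\label{mix}
\sum_an_a\,\mathrm{Poi}(\Lambda_a),\qquad
\sum_{a,b}n_an_bc_{ab}\,\mathrm{Poi}(\Lambda_a)\otimes\mathrm{Poi}(\Lambda_b).
\end{equation}

Under $P'$, condition on all labels and on the networks within $W_1$ and within $W_2$. For each coloring the records are then independent. Bounded differences and a union bound show that, simultaneously for all listed colorings, the two measures are close to expressions of the form~\eqref{mix} with $n'$, $c'$ and some bounded vectors $\Lambda'_a$.

The event that some listed coloring approaches~\eqref{mix} has $P_c$-probability tending to one. So it has non-vanishing $P'$-probability, and the two pairs of mixtures agree for some $\Lambda'$. Linear independence of Poisson laws proves the claim.

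In case (i), take $\gamma$ close to one, so that $\cP_0$ consists of singletons. Then $P'$ has $q$ groups and is a relabeling. In case (ii), $P'$ has one group, so $\cP_0$ has one class along every subsequence and for every $\gamma<1$.
\end{proof}

Here is an example that cannot be handled by revealing the coarse labels. Take four equal groups $(\tau,\xi)\in\{\pm1\}^2$ and
\[
c_{(\tau,\xi),(\tau',\xi')}=d\Big[1+(\tau+\tau')\Big(\sigma+\frac\lambda2\,\xi\xi'\Big)\Big],
\qquad0\le\lambda\le\lambda_0<1,\quad d\lambda_0^2<4 .
\]
The partition by $\tau$ is equitable, and the quotient does not depend on $\lambda$. For small $\sigma>0$ the two classes have different mean degrees and are detectable.

Consider first $\sigma=0$. For a model with uniform $n$ and constant mean degree $d$, the second moment criterion of~\cite{BMNN} gives contiguity to the Erd\H{o}s--R\'enyi graph if
\[
\sup_\pi\frac{\E\,(c_{a_1b_1}-d)(c_{a_2b_2}-d)}{2d\;I(a_1;a_2)}<1 .
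\]
Here $\pi$ ranges over non-product couplings of $n$ with itself, $(a_1,a_2)$ and $(b_1,b_2)$ are independent draws from $\pi$, and $I$ is mutual information.

Let $J$ be the $2\times2$ matrix of correlations between the independent signs $(\xi,\tau\xi)$ of $a_1$ and those of $a_2$. The numerator is $d^2\lambda^2(J_{11}J_{22}+J_{12}J_{21})/2\le d^2\lambda^2\|J\|_F^2/4$. Pinsker's and Bessel's inequalities give $I\ge\|J\|_F^2/2$. The supremum is thus at most $d\lambda^2/4<1$, and it stays below one when $d$ is slightly increased. By Proposition~\ref{converse}(ii), all groups are strictly confounded.

Now cover $[0,\lambda_0]$ by finitely many of the neighborhoods in Theorem~\ref{local}. For all sufficiently small $\sigma>0$, the models with $0\le\lambda\le\lambda_0$ are mutually contiguous, so four groups cannot be distinguished from two.

If $\tau$ were revealed, the nodes with $\tau=+1$ would form a symmetric two-group model. It is above its threshold when $d\lambda^2>2(1+2\sigma)$, and $\lambda$ could then be estimated by counting cycles~\cite{MNS}. For $2<d\lambda^2<4$ and small $\sigma$, the networks are contiguous although the pairs (network, coarse labels) are singular.

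\paragraph*{Conclusion.}
In a sparse block model with positive affinities, a strictly confounded pair of groups makes the affinity matrix impossible to learn, whatever order the rest of the network has. Some margin in the density is necessary: at the critical point of two symmetric groups, detection is impossible but cycle counts still distinguish the model from a random graph~\cite{MSS}.

Three questions remain. We do not compute the thresholds, and we do not prove that the limit of~\eqref{sep} in $N$ exists. Theorem~\ref{pair} and Proposition~\ref{converse}(i) are complementary only up to this point and the critical density. We also do not know whether the matrices with a given quotient that satisfy the hypothesis of Theorem~\ref{local} always form a connected set. If they do, the condition on the segment in Corollary~\ref{global} can be dropped.

\end{document}
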